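\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{prop}{Proposition}[section]
\newtheorem{theo}[prop]{Theorem}
\theoremstyle{definition}
\newtheorem{defi}[prop]{Definition}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dom}{\mathcal{D}}
\newcommand{\fil}{\mathcal{F}}
\newcommand{\obs}{\mathcal{O}}

\begin{document}

\title{A short proof of null controllability for a backward stochastic system of fourth- and second-order parabolic equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hern\'andez-Santamar\'ia and Peralta proved that a linear backward stochastic version of the stabilized Kuramoto--Sivashinsky system on an interval is null-controllable by one localized control in the drift of the fourth-order equation. We give a short proof that uses no Carleman estimate and no earlier controllability result. We first obtain an inequality for the noise-free adjoint system, which has constant coefficients, by treating it as an ordinary differential equation in space. Conditional expectation and an integrating factor then give the stochastic observability inequality. The coefficients of the martingale integrands only need to be bounded and adapted, and the control cost is at most $e^{C/T}$ for $T\leq1$.
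\end{abstract}

{\small\tableofcontents}

\section{Introduction}

The stabilized Kuramoto--Sivashinsky system
\begin{equation}\label{eq:KS}
\begin{cases}
u_t+\gamma u_{xxxx}+u_{xxx}+\lambda u_{xx}+uu_x=v_x,\\
v_t-\Gamma v_{xx}+cv_x=u_x
\end{cases}
\end{equation}
was introduced by Malomed, Feng and Kawahara \cite{MFK} and describes, among other things, waves on liquid films. Its two equations have different orders and interact only through first derivatives, which makes it hard to control both with one force. Local null controllability with one interior control was proved by Cerpa, Mercado and Pazoto \cite{CMP} when the control acts on the first equation, and by Carre\~no and Cerpa \cite{CC} when it acts on the second.

Carleman estimates for single stochastic equations were developed in \cite{BRT,TZ,Liu,Yan} for order two and in \cite{GCL} for order four. Hern\'andez-Santamar\'ia and Peralta \cite{HSP} combined versions of these estimates with the strategy of \cite{CMP} to control a linear backward stochastic counterpart of \eqref{eq:KS}. Among later results, \cite{EOR} allows merely bounded noise coefficients for the fourth-order equation alone, and \cite{Fad} characterizes null controllability for backward heat systems with constant couplings and a common diffusion. Neither covers the system of \cite{HSP}. The purpose of this paper is to give an elementary proof for that system.

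\subsection{Statement of the main result}

Let $T,\gamma,\Gamma>0$ and let $\dom_0$ be a nonempty open subset of $\dom=(0,1)$. Put $Q=\dom\times(0,T)$ and $\Sigma=\{0,1\}\times(0,T)$. Let $W$ be a real Brownian motion on a complete probability space $(\Omega,\fil,\mathbb P)$, with augmented natural filtration $\{\fil_t\}_{t\geq0}$. The subscript $\fil$ marks spaces of adapted processes, for which we always take progressively measurable versions.

The system in question is
\begin{equation}\label{eq:backward}
\begin{cases}
\dd y-(\gamma y_{xxxx}-y_{xxx}+y_{xx})\,\dd t=(z_x-d_1Y-d_2Z+\chi_{\dom_0}h)\,\dd t+Y\,\dd W&\text{in }Q,\\
\dd z+\Gamma z_{xx}\,\dd t=(z_x+y_x-d_3Z)\,\dd t+Z\,\dd W&\text{in }Q,\\
y=y_x=z=0&\text{on }\Sigma,\\
y(T)=y_T,\quad z(T)=z_T&\text{in }\dom,
\end{cases}
\end{equation}
with unknowns $(y,z,Y,Z)$ and control $h$.

\begin{defi}
We call \eqref{eq:backward} \emph{null-controllable} if each $(y_T,z_T)\in L^2(\Omega,\fil_T;L^2(\dom)^2)$ admits an $h\in L^2_\fil(0,T;L^2(\dom_0))$ for which $y(0)=z(0)=0$ almost surely.
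\end{defi}

\begin{theo}\label{th:main}
Let $d_1,d_2,d_3\in L^\infty_\fil(0,T;L^\infty(\dom))$. Then \eqref{eq:backward} is null-controllable, with a control satisfying
\[
\E\int_0^T\!\!\int_{\dom_0}|h|^2\,\dd x\,\dd t\leq C_T\,\E\int_\dom\big(|y_T|^2+|z_T|^2\big)\,\dd x.
\]
Here
\begin{equation}\label{eq:cost}
C_T=e^{C(1+1/T)+KT},\qquad K=\frac1\gamma+\sum_{i=1}^3\|d_i\|_\infty^2,
\end{equation}
and $C$ depends only on $\gamma$, $\Gamma$ and $\dom_0$.
\end{theo}

This contains \cite[Theorem 1.2]{HSP}, where $d_1$ and $d_2$ take values in $W^{2,\infty}(\dom)$, $d_3$ is independent of $x$, and the dependence of the cost on $T$ is not tracked.

The proof starts from a simple fact. Given the past up to time $t$, the conditional mean of the adjoint state solves the noise-free system, and by Jensen's inequality its observation is no larger than that of the state itself. A deterministic estimate of \emph{initial data} can therefore be applied to the random state at every time, with no error term from the noise. Inserted in the energy inequality, it produces a damping rate of order $t^{-2}$, which eliminates the initial datum.

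The deterministic ingredients adapt known ideas, although we prove what we need. Working with $v_x$ in place of $v$ comes from \cite{CMP,HSP}. Recovering a solution from its time derivatives at one point is the classical sideways expansion behind the flatness method \cite{MRR}. Interpolation inequalities are derived from analyticity in, for instance, \cite{EMZ}. The Dirichlet quotient argument goes back to Bardos and Tartar \cite{BT}, and bounds for an initial datum in terms of its frequency and an observation appear for the heat equation in Phung \cite{Phu}. Our use of the energy inequality resembles Nash's argument \cite{Nash}, and it takes the place of the iterations in \cite{LR,Mil}.

There are also earlier passages from deterministic to stochastic results. Liu \cite{Liu} deduces a stochastic Carleman estimate from a deterministic one by duality. L\"u and Wang \cite{LW} take conditional expectations of samplewise controlled trajectories to control forward equations that have a second control in the diffusion. We have not found the transfer argument of Section \ref{sec:obs} in the literature.

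\subsection{Outline of the paper}

Section \ref{sec:proof} contains the proof of Theorem \ref{th:main}. Section \ref{sec:remarks} compares it with the original proof and discusses its scope. Appendix \ref{app:wp} states the standard well-posedness facts that we use.

\section{Null controllability for the backward system}\label{sec:proof}

The adjoint of \eqref{eq:backward} is the forward system
\begin{equation}\label{eq:adjoint}
\begin{cases}
\dd u+(\gamma u_{xxxx}+u_{xxx}+u_{xx})\,\dd t=v_x\,\dd t+d_1u\,\dd W&\text{in }Q,\\
\dd v-\Gamma v_{xx}\,\dd t=(v_x+u_x)\,\dd t+(d_2u+d_3v)\,\dd W&\text{in }Q,\\
u=u_x=v=0&\text{on }\Sigma,\\
u(0)=u_0,\quad v(0)=v_0&\text{in }\dom.
\end{cases}
\end{equation}
Theorem \ref{th:main} will follow by duality from the next statement.

\begin{prop}\label{prop:obs}
Let $d_1,d_2,d_3\in L^\infty_\fil(0,T;L^\infty(\dom))$ and $(u_0,v_0)\in L^2(\Omega,\fil_0;L^2(\dom)^2)$. With $C_T$ as in \eqref{eq:cost}, the solution of \eqref{eq:adjoint} satisfies
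\begin{equation}\label{eq:obs}
\E\int_\dom\big(|u(T)|^2+|v(T)|^2\big)\,\dd x\leq C_T\,\E\int_0^T\!\!\int_{\dom_0}|u|^2\,\dd x\,\dd t.
\end{equation}
\end{prop}

From now on $C\geq1$ denotes a constant that may change at each occurrence and depends only on $\gamma$, $\Gamma$ and $\dom_0$. In particular, it never depends on the number of time derivatives taken.

\subsection{Preliminaries on the noise-free system}

Let $H=L^2(\dom)^2$, with norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$. For $U=(u,v)$ in $V=H_0^2(\dom)\times H_0^1(\dom)$, put $\|U\|_V^2=\gamma\|u_{xx}\|_{L^2}^2+\Gamma\|v_x\|_{L^2}^2$. On $D(A)=V\cap(H^4\times H^2)$ define
\[
A=A_0+P,\qquad A_0U=(\gamma u_{xxxx},-\Gamma v_{xx}),\qquad PU=(u_{xxx}+u_{xx}-v_x,\,-u_x-v_x).
\]
Then \eqref{eq:adjoint} reads $\dd U+AU\,\dd t=GU\,\dd W$, where $GU=(d_1u,\,d_2u+d_3v)$.

The operator $A_0$ is self-adjoint, $\langle A_0U,U\rangle=\|U\|_V^2$, and $\|A_0U\|$ is equivalent to the $H^4\times H^2$ norm on $D(A)$. Since $\|u\|_{H^3}^2\leq C\|u\|_{H^2}\|u\|_{H^4}$, we have
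\begin{equation}\label{eq:P}
\|PU\|^2\leq C\|U\|_V\|A_0U\|.
\end{equation}
Integration by parts gives $\langle PU,U\rangle=-\|u_x\|_{L^2}^2$ and $2\|u_x\|_{L^2}^2\leq\gamma\|u_{xx}\|_{L^2}^2+\gamma^{-1}\|u\|_{L^2}^2$. Hence
\begin{equation}\label{eq:garding}
\|U\|_V^2-\gamma^{-1}\|U\|^2\leq2\langle AU,U\rangle\leq2\|U\|_V^2.
\end{equation}
Moreover, $A$ extends to a bounded map $V\to V'$, and \eqref{eq:garding} then holds on $V$.

By \eqref{eq:P} and $\|U\|_V^2\leq\|U\|\|A_0U\|$, we have $\|PU\|\leq\varepsilon\|A_0U\|+C_\varepsilon\|U\|$ for every $\varepsilon>0$. Perturbations of this kind preserve the generation of analytic semigroups \cite[Theorem III.2.10]{EN}. Thus $S(t)=e^{-tA}$ is analytic, and $\|S(t)\|+t\|AS(t)\|\leq C$ for $0<t\leq1$. For these $t$ and $l\geq1$,
\[
\|A^lS(t)\|=\|(AS(t/l))^l\|\leq(C/t)^l\,l!\,,
\]
because $l^l\leq e^l\,l!$. Induction on $m$, using the second component of $AU$ and then the first, shows that $D(A^m)$ embeds continuously in $H^{2m+2}\times H^{2m}$. So for $U_0\in H$ the function $S(t)U_0$ is smooth on $\overline\dom\times(0,1]$, and the case $m=4$ gives
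\begin{equation}\label{eq:smooth}
\|\partial_t^lS(t)U_0\|_{H^{10}\times H^8}\leq(C/t)^{l+4}\,l!\,\|U_0\|,\qquad l\geq0,\quad0<t\leq1.
\end{equation}

Finally, we write $B(u,v)=u|_{\dom_0}$ and
\[
\obs_\tau(U_0)=\Big(\int_0^\tau\|BS(s)U_0\|_{L^2(\dom_0)}^2\,\dd s\Big)^{1/2}.
\]

\subsection{An estimate for the noise-free adjoint system}

The following inequality says that an initial datum either has high frequency or is visible from $\dom_0$.

\begin{theo}\label{th:det}
There is $L\geq1$, depending only on $\gamma$, $\Gamma$ and $\dom_0$, such that for all $\tau\in(0,1]$ and $U_0\in V$,
\begin{equation}\label{eq:det}
\frac{\|U_0\|^2}{L^2\tau^2}\leq\|U_0\|_V^2+e^{L/\tau}\,\obs_\tau(U_0)^2.
\end{equation}
\end{theo}

The proof has three steps.
\begin{itemize}
\item We bound the whole solution by the derivatives of its first component at one point.
\item One integration by parts removes these derivatives and gives an upper bound for $\|S(\tau)U_0\|$.
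\item For data of low frequency, we compare this with a lower bound for $\|S(\tau)U_0\|$.
\end{itemize}

\begin{proof}
By density we may assume $U_0\in D(A)\setminus\{0\}$. In this proof $U(t)=(u,v)(t)$ stands for $S(t)U_0$, so that
\begin{equation}\label{eq:free}
v_x=u_t+\gamma u_{xxxx}+u_{xxx}+u_{xx},\qquad\Gamma v_{xxx}=v_{xt}-v_{xx}-u_{xx}.
\end{equation}

\medskip\noindent\textbf{Step 1. An ordinary differential equation in space.}
Put $q_k=\sum_{j=0}^5|\partial_t^k\partial_x^ju|$. We claim that
\begin{equation}\label{eq:sideways}
\|U(t)\|\leq\sum_{k=0}^\infty\frac{C^{k+1}}{(2k)!}\,q_k(a,t)\qquad\text{for all }a\in\dom,\ t\in(0,1].
\end{equation}
Fix $a$ and $t$, and consider the following functions of $x$:
\[
X_k=\partial_t^k(u,u_x,u_{xx},u_{xxx},v_x,v_{xx}),\qquad p_k=|\partial_t^ku|+|\partial_t^kv_x|.
\]
By \eqref{eq:free} there is a constant $6\times6$ matrix $\mathsf M$, independent of $k$, such that
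\[
\partial_xX_k=\mathsf MX_k+\big(0,0,0,-\gamma^{-1}\partial_t^{k+1}u,\,0,\,\Gamma^{-1}\partial_t^{k+1}v_x\big).
\]
Variation of constants gives $|X_k(x)|\leq C|X_k(a)|+C\big|\int_a^xp_{k+1}\big|$. The $x$-derivatives of $\partial_t^ku$ and $\partial_t^kv_x$ are components of $X_k$, so a second integration yields
\[
p_k\leq C|X_k(a)|+C\,Jp_{k+1},\qquad Jg(x):=\int_a^x(x-r)g(r)\,\dd r.
\]
The operator $J$ preserves nonnegativity on both sides of $a$, and $J^k1=(x-a)^{2k}/(2k)!$. Iterating $n$ times, we find
\[
\sup_\dom p_0\leq\sum_{k=0}^{n-1}\frac{C^{k+1}}{(2k)!}|X_k(a)|+\frac{C^n}{(2n)!}\sup_\dom p_n.
\]
The last term tends to zero as $n\to\infty$, by \eqref{eq:smooth} and $(2n)!\geq(n!)^2$. Since $v$ vanishes at $x=0$, we have $\|U(t)\|\leq2\sup_\dom p_0$. The first identity in \eqref{eq:free} and its $x$-derivative give $|X_k|\leq C(q_k+q_{k+1})$. A shift of index, with $(2k+2)!\leq4^{k+1}(2k)!$, now proves \eqref{eq:sideways}.

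\medskip\noindent\textbf{Step 2. Removing the derivatives.}
Choose a nonnegative $\eta\in C_c^\infty(\dom_0)$ equal to $1$ on a nonempty open interval $\dom_1$. Set
\[
R=\dom_1\times(5\tau/8,7\tau/8),\qquad\sigma_k(t)=\sin^{2k}(2\pi t/\tau).
\]
The function $\sigma_k$ is at least $2^{-k}$ on $R$ and vanishes to order $2k$ at $\tau/2$ and $\tau$. Expanding it in exponentials shows that $|\sigma_k^{(i)}|\leq(4\pi k/\tau)^i$, with the convention $0^0=1$.

Let $w=\partial_t^k\partial_x^ju$, where $k\geq0$ and $0\leq j\leq5$. For $t\in[\tau/2,\tau]$, Leibniz' rule and \eqref{eq:smooth} give
\begin{align*}
\|\partial_t^k\partial_x^j(\eta\sigma_kw)(t)\|_{L^2(\dom)}
&\leq C\sum_{i=0}^k\binom ki\Big(\frac{4\pi k}{\tau}\Big)^i\Big(\frac C\tau\Big)^{2k-i+4}(2k-i)!\,\|U_0\|\\
&\leq(C/\tau)^{2k+4}(k!)^2\,\|U_0\|,
\end{align*}
because $k^i(2k-i)!\leq(2k)^{2k}\leq(2e)^{2k}(k!)^2$. We integrate by parts, with no boundary terms, and use the Cauchy--Schwarz inequality:
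\begin{align*}
2^{-k}\|w\|_{L^2(R)}^2\leq\int_{\tau/2}^\tau\!\int_{\dom_0}\eta\sigma_kw^2\,\dd x\,\dd t
&=(-1)^{k+j}\int_{\tau/2}^\tau\!\int_{\dom_0}u\,\partial_t^k\partial_x^j(\eta\sigma_kw)\,\dd x\,\dd t\\
&\leq(C/\tau)^{2k+4}(k!)^2\,\|U_0\|\,\obs_\tau(U_0).
\end{align*}
Hence $\|q_k\|_{L^2(R)}\leq(C/\tau)^{k+2}\,k!\,\big(\|U_0\|\obs_\tau(U_0)\big)^{1/2}$. Now take the $L^2(R)$ norm of \eqref{eq:sideways} in the variables $(a,t)$. As $\|U(\tau)\|\leq C\|U(t)\|$ for $t\leq\tau$, we get
\[
|R|^{1/2}\,\|U(\tau)\|\leq\big(\|U_0\|\obs_\tau(U_0)\big)^{1/2}\sum_{k=0}^\infty\Big(\frac C\tau\Big)^{k+2}\frac{k!}{(2k)!}.
\]
The sum is at most $(C/\tau)^2e^{C/\tau}$, and $|R|=|\dom_1|\tau/4$. Since $\tau\leq1$, constants and powers of $1/\tau$ can be absorbed in the exponential. Thus
\begin{equation}\label{eq:interp}
\|U(\tau)\|^2\leq e^{c_1/\tau}\,\|U_0\|\,\obs_\tau(U_0)
\end{equation}
for some $c_1=c_1(\gamma,\Gamma,\dom_0)>0$.

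\medskip\noindent\textbf{Step 3. Returning to the initial time.}
As long as $U(t)\neq0$, set $N=\|U\|_V^2/\|U\|^2$ and $F=A_0U-NU$. Then $\langle F,U\rangle=0$, and therefore
\[
\|U\|^2N'=2\langle F,U'\rangle=-2\|F\|^2-2\langle F,PU\rangle\leq\|PU\|^2-\|F\|^2.
\]
By \eqref{eq:P} and Young's inequality,
\[
\|PU\|^2\leq C\|U\|_V\big(\|F\|+N\|U\|\big)\leq\|F\|^2+C\big(N+N^{3/2}\big)\|U\|^2.
\]
Poincar\'e's inequality gives $N\geq1/C$, so $N'\leq CN^{3/2}$. In other words, $(N^{-1/2})'\geq-c_2$ for some $c_2=c_2(\gamma,\Gamma)>0$. We take
\[
L=\max\{c_2+1,\ 2c_1+6\}.
\]

If $N(0)\geq(L\tau)^{-2}$, then \eqref{eq:det} holds without its last term. Otherwise $N(t)^{-1/2}\geq L\tau-c_2t\geq\tau$ for $t\leq\tau$, as long as $U$ has not vanished. By \eqref{eq:garding},
\[
(\log\|U\|)'=-\frac{\langle AU,U\rangle}{\|U\|^2}\geq-N\geq-\frac1{\tau^2}.
\]
By continuity, $U$ cannot vanish on $[0,\tau]$, and $\|U(\tau)\|\geq e^{-1/\tau}\|U_0\|$. Together with \eqref{eq:interp}, this gives $\|U_0\|\leq e^{(c_1+2)/\tau}\obs_\tau(U_0)$. Squaring and using $(L\tau)^{-2}\leq e^{2/\tau}$, we obtain \eqref{eq:det}.
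\end{proof}

\subsection{The observability inequality}\label{sec:obs}

\begin{proof}[Proof of Proposition \ref{prop:obs}]
Now let $U=(u,v)$ be the solution of the stochastic system \eqref{eq:adjoint}, and put
\[
f(t)=\E\|U(t)\|^2,\qquad I=\E\int_0^T\!\!\int_{\dom_0}|u|^2\,\dd x\,\dd t.
\]
By It\^o's formula, $f$ is absolutely continuous and $f'=-2\E\langle AU,U\rangle+\E\|GU\|^2$. With \eqref{eq:garding} this gives
\begin{equation}\label{eq:energy}
f'(t)+\E\|U(t)\|_V^2\leq Kf(t)\qquad\text{for a.e. }t\in(0,T).
\end{equation}
The stochastic integral in Duhamel's formula \eqref{eq:duhamel} has zero conditional mean given $\fil_t$. Hence
\begin{equation}\label{eq:cond}
S(s)U(t)=\E\big[U(t+s)\,\big|\,\fil_t\big],\qquad0\leq t\leq t+s\leq T.
\end{equation}
Whenever $t+\tau\leq T$, Jensen's inequality then yields
\begin{equation}\label{eq:jensen}
\E\big[\obs_\tau(U(t))^2\big]\leq\int_0^\tau\E\|BU(t+s)\|_{L^2(\dom_0)}^2\,\dd s\leq I.
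\end{equation}

Let $t_0=\min\{1,T/2\}$ and $M=L^4$. For a.e.\ $t\in(0,t_0)$ we have $U(t)\in V$ almost surely. We apply \eqref{eq:det} to $U(t)$ with $\tau=t/L^3$, noting that $\tau\leq1$ and $t+\tau\leq T$. Taking expectations and using \eqref{eq:jensen}, we get
\[
\frac M{t^2}f(t)\leq\E\|U(t)\|_V^2+e^{M/t}I.
\]
Combined with \eqref{eq:energy}, this shows that
\[
\frac{\dd}{\dd t}\Big(e^{-M/t-Kt}f(t)\Big)=e^{-M/t-Kt}\Big(f'+\frac M{t^2}f-Kf\Big)\leq I\qquad\text{a.e. in }(0,t_0).
\]
Since $f$ is bounded, $e^{-M/t-Kt}f(t)\to0$ as $t\to0^+$. Integration gives $f(t_0)\leq e^{M/t_0+Kt_0}I$. Finally, $f'\leq Kf$ on $(t_0,T)$, so
\[
f(T)\leq e^{M/t_0+KT}I\leq e^{2M(1+1/T)+KT}I.\qedhere
\]
\end{proof}

\subsection{Null controllability result}

It remains to apply the usual duality argument, as in \cite{TZ,HSP}.

\begin{proof}[Proof of Theorem \ref{th:main}]
Write $\xi=(y,z)$, $\Xi=(Y,Z)$ and $\xi_T=(y_T,z_T)$. We have
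\[
A^*\xi=(\gamma y_{xxxx}-y_{xxx}+y_{xx}+z_x,\ -\Gamma z_{xx}+z_x+y_x),\qquad G^*\Xi=(d_1Y+d_2Z,\ d_3Z),
\]
so \eqref{eq:backward} reads $\dd\xi=\big(A^*\xi-G^*\Xi+(\chi_{\dom_0}h,0)\big)\dd t+\Xi\,\dd W$. For any control $h$ and any solution $U=(u,v)$ of \eqref{eq:adjoint}, It\^o's formula gives
\begin{equation}\label{eq:duality}
\E\langle U(T),\xi_T\rangle-\E\langle U(0),\xi(0)\rangle=\E\int_0^T\!\!\int_{\dom_0}hu\,\dd x\,\dd t.
\end{equation}
The observations $BU$ of solutions of \eqref{eq:adjoint} form a subspace of $L^2_\fil(0,T;L^2(\dom_0))$. By \eqref{eq:obs}, the functional $BU\mapsto\E\langle U(T),\xi_T\rangle$ is well defined on this subspace and has norm at most $(C_T\,\E\|\xi_T\|^2)^{1/2}$. Let $h$ be its Riesz representative in the closure of the subspace. Then $h$ satisfies the stated bound, and \eqref{eq:duality} becomes $\E\langle U(0),\xi(0)\rangle=0$ for all $U(0)\in L^2(\Omega,\fil_0;H)$. Hence $\xi(0)=0$ almost surely.
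\end{proof}

\section{Further remarks and conclusions}\label{sec:remarks}

\begin{enumerate}
\item \textit{Comparison with the original proof.} The argument in \cite{HSP} takes two stochastic Carleman estimates from \cite{GCL,Yan} and adapts them to a common weight. It then needs a weighted $H^3$ estimate to absorb boundary terms, and two further It\^o computations to remove local terms in $v_x$ and $u_{xxx}$. None of this is used above, nor is the deterministic theorem of \cite{CMP}. We differentiate only the noise-free system, which is why the $d_i$ need no regularity in $x$.

\item \textit{Other noise couplings.} The noise enters the proof of Proposition \ref{prop:obs} only through \eqref{eq:energy} and \eqref{eq:cond}. Thus $G$ may be any $2\times2$ matrix with entries in $L^\infty_\fil(0,T;L^\infty(\dom))$. In particular, Theorem \ref{th:main} remains true with an extra term $-d_4Y$ in the drift of the second equation of \eqref{eq:backward}, if $d_4$ is bounded and adapted and $\|d_4\|_\infty^2$ is added to $K$.

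\item \textit{Limits of the method.} We used that the drift operator $A$ is deterministic and independent of time, and Step 1 is one-dimensional. Carleman estimates are more flexible in these respects. Identity \eqref{eq:cond} also relies on the adjoint system being a forward one. The separate results of \cite{HSP} on a truncated nonlinear forward system are therefore not treated here.
\end{enumerate}

\appendix
\section{Well-posedness results}\label{app:wp}

Solutions are understood in the variational sense, as in \cite{HSP}. Let $V\subset H\subset V'$ be a Gelfand triple of separable Hilbert spaces. Let $A:V\to V'$ be a bounded linear operator with $2\langle AU,U\rangle\geq\|U\|_V^2-c\|U\|^2$ for some $c$. Let $G$ be a uniformly bounded, strongly progressively measurable family of linear operators on $H$. By \eqref{eq:garding}, these assumptions hold in our setting. Put
\[
\mathcal X=L^2_\fil(0,T;V)\cap L^2_\fil(\Omega;C([0,T];H)).
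\]
We use the following classical facts.

\begin{enumerate}
\item[(a)] For each $U(0)\in L^2(\Omega,\fil_0;H)$, the equation $\dd U+AU\,\dd t=GU\,\dd W$ has a unique solution $U\in\mathcal X$ \cite{KR}. It is also a mild solution \cite[Chapter 6]{DZ}: for $0\leq t\leq t+s\leq T$,
\begin{equation}\label{eq:duhamel}
U(t+s)=S(s)U(t)+\int_t^{t+s}S(t+s-r)G(r)U(r)\,\dd W(r).
\end{equation}

\item[(b)] For each $\xi(T)\in L^2(\Omega,\fil_T;H)$ and $g\in L^2_\fil(0,T;H)$, the equation $\dd\xi=(A^*\xi-G^*\Xi+g)\,\dd t+\Xi\,\dd W$ has a unique solution $(\xi,\Xi)\in\mathcal X\times L^2_\fil(0,T;H)$; see, e.g., \cite{DM}.

\item[(c)] Suppose that $U_1,U_2\in\mathcal X$ satisfy $\dd U_i=a_i\,\dd t+b_i\,\dd W$, with $a_i\in L^2_\fil(0,T;V')$ and $b_i\in L^2_\fil(0,T;H)$. Then $\E\langle U_1,U_2\rangle$ is absolutely continuous, with derivative $\E\big(\langle a_1,U_2\rangle+\langle a_2,U_1\rangle+\langle b_1,b_2\rangle\big)$. This is the polarized It\^o formula of \cite{KR}.
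\end{enumerate}

\end{document}
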